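# Multi-Head Softmax Attention Provably Learns Three-Word Rules via Gradient Flow from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Lee and Liang showed on a two-mixture task that training turns nearly non-separable attention features into well-separated ones. They asked which property of the data makes this happen. We answer the question for one softmax layer with many heads, merged key–query matrices, sum pooling and a linear readout. All weights start as independent Gaussians of a sufficiently small scale $\sigma$ and follow plain gradient flow simultaneously.

For every distribution of labeled sequences over an orthonormal dictionary, $\mathrm{polylog}(1/\sigma)$ heads and $\mathrm{polylog}(1/\sigma)$ time suffice, with high probability, to come within $\epsilon$ of the logistic loss of every cubic polynomial in the word counts with bounded coefficients. The dependence on the other parameters is polynomial. If a cubic separates the data and no linear function does, the margin of the attention features grows from $\widetilde O(\sigma)$ to $1/\mathrm{polylog}(1/\sigma)$. Degree three is exact: if no cubic separates a labeled set, then under some distribution on that set the same networks stall for a time polynomial in $1/\sigma$.

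The proof compares two dimensions. Parameters that linger near an instability form a set of large codimension, while the flow can collapse only a few dimensions of the initial randomness. Finally, we show that the original two-headed transformer competes with every bounded pairwise co-occurrence rule, provided its neuron weights start at a suitable vector of polylogarithmic size.

## 1 Introduction

Attention (Vaswani et al., 2017) lets a model use relations between the words of its input. At a small random initialization it uses almost none. Every head averages the tokens nearly uniformly, so the layer is close to a linear function of the word counts. Any relation that the trained layer uses must be found by the gradient.

Yang et al. (2025) followed this process for a mixture of two linear classifiers on sequences of three tokens. Using the symmetries of that task and a layer-wise schedule, they showed that the maximum margin of the attention features rises from nearly zero to a constant. They closed by asking which data distributions allow such a rise.

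A general answer faces two obstacles. Without symmetry, the dynamics cannot be reduced to a few variables. Linearizing at the initialization does not help either, because the tangent features are nearly non-separable too. This leads to our question:

> *For which data does plain gradient training turn nearly uniform attention into features with a large margin?*

**Our contributions.** We study a sum of softmax heads with merged key–query matrices, initialized at a small scale $\sigma$. Training uses one learning rate and no noise, regularization or schedule.

1. For every distribution with bounded tokens, gradient flow competes with bounded members of an explicit class of third-order statistics. It needs $\mathrm{polylog}(1/\sigma)$ heads and time (Theorem 4.1). Over an orthonormal dictionary, the class consists of all cubic polynomials in the word counts.

2. We characterize margin growth. A labeled set of word sequences acquires a margin of $1/\mathrm{polylog}(1/\sigma)$ with polylogarithmic resources, under every distribution on it, if and only if a cubic separates it (Corollary 4.4).

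3. We give a method for proving that unperturbed gradient flow acts on an instability quickly, even after a long nonlinear history that we cannot track (Section 5).

4. We return to the two-headed ReLU transformer of Yang et al., with separate keys and queries. With a modified neuron initialization, it competes with every bounded pairwise co-occurrence rule under every distribution (Theorem 6.1).

### 1.1 Related Work

**Training dynamics on specific data.** Yang et al. (2025) is the closest work. Zhang et al. (2026) analyze a class of teacher models. Yüksel et al. (2026) and Sagitova et al. (2026) describe how heads specialize under particular data models. Im et al. (2026) describe early training through leading terms of the gradient. We also expand around uniform attention, but we do not require all heads to stay where the expansion is valid.

**Guarantees for general data.** Deora et al. (2024) and Arda et al. (2026) use the tangent features at initialization. Petit et al. (2026) show that, with infinitely many heads, the flow is globally optimal if it converges. Ustaomeroglu & Qu (2025) prove that *linear* attention learns pairwise interactions, under realizability and a rank condition on the data. We know of no earlier distribution-free guarantee for softmax attention under plain gradient flow in which both time and width are polylogarithmic in the initialization scale.

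**Unused units and saddle points.** That an unused unit can certify optimality is a known principle (Haeffele & Vidal, 2017; Chizat & Bach, 2018). Gradient descent avoids strict saddles almost surely (Lee et al., 2016), but it may need exponential time (Du et al., 2017). Jin et al. (2017) obtain fast escape by showing that the stuck region is thin and injecting fresh noise. We use only the randomness of the initialization. Our covering argument adapts the trajectory method for bounding the dimension of attractors (Málek & Pražák, 2002).

## 2 Settings

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Expectations are over the data, and probabilities are over the initialization. A ball of radius $R$ in an $n$-dimensional normed space can be covered by $(1+2R/r)^n$ balls of radius $r$. We use this fact without comment.

### 2.1 Data Distribution

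Let $\mathcal D$ be any distribution of pairs $(X,y)$, where $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$, $|x_l|\le1$ and $y\in\{\pm1\}$. Labels may be noisy, and $\mathcal D$ may be an empirical distribution. The token sum and token covariance are

$$s=\sum_l x_l,\qquad \Sigma=\frac1L XX^\top-\frac1{L^2}ss^\top .$$

**Definition 2.1** (Three-word rules). *Let $\mathcal Q$ be the space of functions*

$$q(X)=u^\top s+\sum_{a,b,c}\Theta_{abc}\,\Sigma_{ab}\,s_c ,$$

*and let $\mathcal Q_B$ consist of those with $|u|\le B$ and $|\Theta|\le B$.*

A *word sequence* is an input whose tokens are standard basis vectors. In that case $s_a=n_a$, the number of occurrences of word $a$.

**Lemma 2.2.** *On word sequences, $\mathcal Q$ is the space of polynomials of degree at most three in $n_1,\dots,n_d$. A polynomial with coefficients bounded by one lies in $\mathcal Q_B$ with $B=\mathrm{poly}(d,L)$.*

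*Proof.* Members of $\mathcal Q$ have degree at most three. Conversely, $\sum_an_a=L$ lets us make any such polynomial homogeneous of degree three. For $a\ne b$ we have $n_an_bn_c=-L^2\Sigma_{ab}s_c$. The remaining monomials are $n_a^3=L^2n_a-\sum_{(b,c)\ne(a,a)}n_an_bn_c$. □

The $K$-mixture of Yang et al. is also covered. There a sequence contains one group signal $c_k$, the token $yv_k$, and signed distractors $\pm v_j$ with $j\neq k$, where all signals are orthonormal. Since $s^\top Js=0$ for antisymmetric $J$,

$$y=L\sum_k c_k^\top\Sigma\,(c_kv_k^\top-v_kc_k^\top)\,s$$

for all $K$ and $L$, whatever the frequencies of groups and distractors.

### 2.2 Transformer Architecture and Loss Function

A head has parameters $z=(w,A)\in\mathbb R^d\times\mathbb R^{d\times d}=\mathbb R^D$, where $D=d+d^2$. It computes

$$H(X;z)=w^\top\Phi(X;A),\qquad \Phi(X;A)=\sum_{l=1}^L X\,\mathrm{softmax}(X^\top Ax_l).$$

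This is the head of Yang et al., with $W_K^\top W_Q$ merged into $A$. Our model is the sum of $N$ heads,

$$f_\theta(X)=\sum_{h=1}^N H(X;\theta_h),\qquad \theta_h=(w_h,A_h).$$

We view $\theta$ as an $N\times D$ matrix with rows $\theta_h$, and write $\mathbf w=(w_h)_h$.

**Loss function.** The loss is $\mathcal L(f)=\mathbb E[\ell(yf(X))]$ with $\ell(x)=\log(1+e^{-x})$. We put $g=-\ell'$ and $\mathcal L(\theta)=\mathcal L(f_\theta)$.

**Margin.** The attention feature of $X$ is $\mathcal F_\theta(X)=(\Phi(X;A_h))_{h\le N}$. For finitely supported $\mathcal D$, its maximum margin is

$$\mathrm{mar}(\theta)=\max_{|u|\le1}\ \min_{(X,y)\in\operatorname{supp}\mathcal D}\ y\langle u,\mathcal F_\theta(X)\rangle .$$

## 3 Guiding Calculation and Algorithm

### 3.1 The Potential Seen by a Head

Define the residual and the potential by

$$r_\theta=y\,g(yf_\theta(X)),\qquad V_\theta(z)=\mathbb E[r_\theta H(X;z)].$$

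Under gradient flow every head climbs the same potential: $\dot\theta_h=\nabla V_\theta(\theta_h)$. Near the origin, $H(X;z)=w^\top s+w^\top\Sigma As+O(|z|^3)$. Hence

$$S_\theta:=\nabla^2V_\theta(0)=\begin{bmatrix}0&R\\R^\top&0\end{bmatrix},\qquad R_{a,(b,c)}=\mathbb E[r_\theta\Sigma_{ab}s_c].$$

The matrix $S_\theta$ has trace zero, and its top eigenvalue is $\|S_\theta\|\le L$. Since $R$ has $d$ rows,

$$\mathbb E[r_\theta q]\le B\big(|\mathbb E[r_\theta s]|+\sqrt d\,\|S_\theta\|\big)\qquad\text{for all }q\in\mathcal Q_B. \tag{1}$$

So a residual that correlates with a three-word rule either pushes small heads away from the origin or makes the origin unstable. On the other hand, the loss can pay for only a few heads to move far. This suggests that the correlation must vanish.

Two things could go wrong. The unstable direction could keep turning, or earlier training could have placed all the small heads on a stable manifold. The proof rules out both.

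### 3.2 Training Algorithm

**Algorithm 1** (Simultaneous training). Draw the entries of $\theta(0)$ independently from $\mathcal N(0,\sigma^2)$, and follow $\dot\theta=-\nabla\mathcal L(\theta)$.

## 4 Main Results

Fix $B\ge1$, $0<\epsilon\le1$ and $0<\sigma\le1/2$. Set

$$\alpha=\frac{\epsilon}{8B\sqrt d},\qquad \delta=\frac{\alpha}{7200D},\qquad T=\Lambda^4\Big\lceil\frac{7L^3}{\alpha\delta}\Big\rceil^4,\qquad \zeta=128\sqrt T\,e^{-\alpha\Lambda/4},$$

where $\Lambda$ is the least positive integer for which

$$\zeta\le e^{-8}\Big(\frac{\sigma}{7200\sqrt T}\Big)^{4D}. \tag{2}$$

Then $\Lambda=O\big(\frac D\alpha\log\frac{DL}{\alpha\sigma}\big)$, so $T\le\mathrm{poly}(d,L,B/\epsilon)\cdot\log^4(1/\sigma)$.

**Condition 1.** *The number of heads satisfies $T^7\le N\le1/(8L\sqrt D\,\sigma)$.*

For all sufficiently small $\sigma$, the choice $N=T^7$ is allowed. We have not optimized the exponents.

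**Theorem 4.1** (Main theorem). *Under Condition 1, for every distribution $\mathcal D$, with probability at least $1-2e^{-N}$,*

$$\mathcal L(\theta(T))\le\min_{q\in\mathcal Q_B}\mathcal L(q)+\epsilon .$$

**Theorem 4.2** (Margin growth). *Suppose $\mathcal D$ has finite support and every sample has probability at least $p$. Suppose $yq(X)\ge1$ on the support for some $q\in\mathcal Q_{B_0}$, where $B_0\ge1$. Assume Condition 1 with $\epsilon=p/8$ and $B=B_0\log(8/p)$. Then, with probability at least $1-2e^{-N}$, the loss tends to zero and*

$$\mathrm{mar}(\theta(t))\ge\frac1{2\sqrt T}\qquad\text{for all }t\ge T .$$

*If no linear function of $s$ separates the support, then on the same event $\mathrm{mar}(\theta(0))\le2L\sigma\sqrt{ND}$. This upper bound also holds for the margin of the tangent features $\nabla_\theta f$ at initialization.*

Thus, with $N=T^7$, training improves on both the initial attention features and the initial tangent features by a factor $\widetilde\Omega(1/\sigma)$. The next result shows that the class $\mathcal Q$ cannot be enlarged.

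**Theorem 4.3** (No progress without third-order correlation). *Suppose $\mathbb E[yq(X)]=0$ for all $q\in\mathcal Q$, and that $\chi:=(2LN\sqrt D\,\sigma)^{2/3}\le1/4$. With probability at least $1-e^{-N}$, for all $t\le1/(8L\chi)$,*

$$\mathcal L(\theta(t))\ge\log2-L\chi^3 .$$

*If the support is finite, then also $\mathrm{mar}(\theta(t))\le L\chi^2$.*

**Corollary 4.4** (Characterization). *For a set $\mathcal S$ of labeled word sequences, the following are equivalent.*

1. *Some polynomial $q$ of degree at most three in the word counts satisfies $yq>0$ on $\mathcal S$.*
2. *For every distribution supported in $\mathcal S$ there is a constant $c$ with the following property. For all small $\sigma$, some $N,t\le\log^c(1/\sigma)$ give $\mathrm{mar}(\theta(t))\ge\log^{-c}(1/\sigma)$ with probability at least $1/2$.*

*Proof.* Lemma 2.2 and Theorem 4.2 show that 1 implies 2. If 1 fails, Gordan's theorem of the alternative gives a distribution on $\mathcal S$ with $\mathbb E[yq]=0$ for all $q\in\mathcal Q$. Theorem 4.3 then contradicts 2. □

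For example, encode a bit string by one word for each pair of a position and a bit value. The parity of three positions is learned in polylogarithmic time under every distribution. With polylogarithmically many heads, the parity of four uniform bits needs time $\widetilde\Omega(\sigma^{-2/3})$.

## 5 Proof Outline

Let $\Omega_0$ be the event $|\theta(0)|\le2\sigma\sqrt{ND}$. By Gaussian concentration it has probability at least $1-e^{-N}$. On $\Omega_0$, Condition 1 gives $|\theta(0)|\le1$ and $|f_{\theta(0)}|\le1/4$, so $\mathcal L(\theta(0))\le1$. Since $\frac{d}{dt}\mathcal L=-|\dot\theta|^2$,

$$\int_0^\infty|\dot\theta|^2\,dt\le1,\qquad \sum_h\sup_{t\le T}|\theta_h(t)|^2\le(1+\sqrt T)^2\le4T. \tag{3}$$

Put $M=10L\sqrt T$, and divide $[0,T]$ into *windows* of length $\Lambda$. The three lemmas below assume Condition 1 and are proved in Appendices B–D.

### 5.1 Step 1: The Unstable Direction Turns Slowly

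Call a window *quiet* if, throughout it, $S_{\theta(t)}$ stays within $\delta$ in operator norm of its value at the start of the window.

**Lemma 5.1.** *On $\Omega_0$, at most $1+L\sqrt{MT}/\delta$ windows are not quiet.*

This bound is of order $T^{3/4}$, and there are $T/\Lambda$ windows. It holds even if some heads grow large and saturate their softmax.

### 5.2 Step 2: Few Parameters Can Ignore an Instability

Let $\mathcal U$ be the set of symmetric $D\times D$ matrices with norm at most $L$ and top eigenvalue at least $\alpha$. For $S_0\in\mathcal U$, let $\mathcal T(S_0)$ be the set of starting points whose gradient flow satisfies

$$\sum_h\sup_{t\le\Lambda}|\theta_h(t)|^2\le4T,\qquad \sup_{t\le\Lambda}\|S_{\theta(t)}-S_0\|\le2\delta .$$

**Lemma 5.2.** *The set $\mathcal T(S_0)$ can be covered by $(600\sqrt T/\zeta)^{ND-N/2}$ balls of radius $\zeta$.*

Each small head must have its unstable coordinate tuned, which costs one dimension per head. The heads interact through the residual, but this interaction is nearly of low rank and gives back only $\mathrm{poly}(T)$ dimensions.

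### 5.3 Step 3: The Flow Keeps Most of Its Randomness

**Lemma 5.3.** *For every integer $t\in[0,T]$ and every ball $\mathsf B$ of radius $\zeta$ in parameter space,*

$$\mathbb P\big(\Omega_0\text{ and }\theta(t)\in\mathsf B\big)\le(12/\sigma)^{ND}\,\zeta^{ND-N/4}.$$

Since $S_\theta$ has trace zero, the motion of small heads nearly preserves volume. The mean of the heads can contract at a rate of order $N$, so Liouville's formula alone is too weak. We remove the mean by enumerating its history.

### 5.4 Convergence

*Proof of Theorem 4.1.* Fix the starting time $t$ of a window and a matrix $S_0\in\mathcal U$. Lemmas 5.2 and 5.3, together with (2), give

$$\mathbb P\big(\Omega_0\text{ and }\theta(t)\in\mathcal T(S_0)\big)\le\Big[(7200\sqrt T/\sigma)^{4D}\zeta\Big]^{N/4}\le e^{-2N}.$$

Take a union bound over all windows and over a $\delta$-net of $\mathcal U$. There are at most $T(3L/\delta)^{D^2}\le e^N$ pairs. So with probability at least $1-2e^{-N}$, the event $\Omega_0$ holds and every quiet window starts with $\|S_\theta\|<\alpha$. Lemma 5.1 and the choice of $T$ now give

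$$\int_0^T\|S_{\theta(t)}\|\,dt\le2\alpha T+L\Lambda\big(1+L\sqrt{MT}/\delta\big)\le3\alpha T .$$

For the linear term, we have $\dot w_h=\mathbb E[r_\theta\Phi(X;A_h)]$ and $|\Phi(X;A_h)-s|\le L|A_h|$ (Lemma A.1). Hence $\sqrt N\,|\mathbb E[r_\theta s]|\le|\dot\theta|+L|\theta|$. By (3) and $N\ge T^7$, this gives $\int_0^T|\mathbb E[r_\theta s]|\,dt\le\alpha T$.

Let $q\in\mathcal Q_B$. Convexity of $\ell$ gives $\mathcal L(\theta)-\mathcal L(q)\le\mathbb E[r_\theta(q-f_\theta)]$. The model is linear in $\mathbf w$, so $\mathbb E[r_\theta f_\theta]=\frac12\frac{d}{dt}|\mathbf w|^2$. Integrate, and use (1) and the monotonicity of the loss:

$$T\big(\mathcal L(\theta(T))-\mathcal L(q)\big)\le4B\sqrt d\,\alpha T+\tfrac12|\mathbf w(0)|^2\le\epsilon T. \qquad\square$$

## 6 Two Heads

We now take the architecture of Yang et al.,

$$f=\mathrm{ReLU}(H_++b)-\mathrm{ReLU}(H_-+b),\qquad b\ge0 .$$

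Here $H_\pm$ has neuron weight $w_\pm$ and score matrix $A_\pm=W_{K\pm}^\top W_{Q\pm}$, with $W_{K\pm},W_{Q\pm}\in\mathbb R^{m\times d}$. The key and query entries are initialized independently from $\mathcal N(0,\omega^2/m)$, as in their work. In place of their zero neuron initialization we use

$$w_\pm(0)=\kappa v,\qquad v_a=1+a/d .$$

**Theorem 6.1.** *There is an absolute constant $C$ for which the following holds. Let $\mathcal D$ be any distribution of labeled word sequences. Let $B\ge1$, $0<\epsilon\le1$, $0<\omega\le1/2$, $m\ge32d$, and*

$$\big(CdLB\epsilon^{-1}\log(1/\omega)\big)^C\le\kappa\le\frac1{64Ld\,\omega^2}.$$

*Train $w_\pm,W_{K\pm},W_{Q\pm}$ simultaneously by gradient flow. With probability at least $1-4e^{-m/32}$, there is a time $t\le1$ at which the loss is at most $\mathcal L(q)+\epsilon$ for every $q=\sum_{a<a'}c_{aa'}n_an_{a'}$ with $|c|\le B$.*

Two heads suffice because antisymmetric scores cancel the softmax normalization to first order. If $J^\top=-J$, then

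$$v^\top\Sigma Js=\frac1L\sum_{a<a'}(v_a-v_{a'})\,J_{aa'}\,n_an_{a'}. \tag{4}$$

A single neuron vector with distinct entries therefore reaches every pair of distinct words. Appendix F shows that the small keys and queries grow until they use these directions.

## 7 Discussion

For a wide attention layer with small initialization, separability by a cubic in the word counts is exactly the property that guarantees fast margin growth under every input distribution.

Several questions remain. Theorem 4.1 uses merged key–query matrices and no ReLU. Our proof of Lemma 5.1 needs a smooth head whose Hessian grows slowly with its norm, and separate keys and queries make it grow too fast. We do not know whether the number of heads can be independent of $\sigma$, or whether the theorem holds for gradient descent with moderate steps. Finally, Corollary 4.4 concerns all distributions on a labeled set. Under one fixed distribution, low-degree correlations may lead training to a rule of higher degree, as with the staircase functions of Abbe et al. (2022).

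## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.
- E. Arda, S. Cayci, A. Eryilmaz. Finite-time analysis of gradient descent for shallow transformers. arXiv:2601.16514, 2026.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- P. Deora, R. Ghaderi, H. Taheri, C. Thrampoulidis. On the optimization and generalization of multi-head attention. TMLR, 2024.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- B. Haeffele, R. Vidal. Global optimality in neural network training. CVPR, 2017.
- S. Im, C. Oh, Z. Fang, S. Li. How do transformers learn to associate tokens. arXiv:2601.19208, 2026.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
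- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- J. Málek, D. Pražák. Large time behavior via the method of ℓ-trajectories. J. Differential Equations, 2002.
- R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads. arXiv:2603.03993, 2026.
- M. Ustaomeroglu, G. Qu. A theoretical study of (hyper) self-attention through the lens of interactions. ICML, 2025.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- H. Yang, Z. Wang, J. D. Lee, Y. Liang. Transformers provably learn two-mixture of linear classification via gradient flow. ICLR, 2025.
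- O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. arXiv:2602.19143, 2026.
- C. Zhang, Q. Zhao, Q. Gu, Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801, 2026.

## A Gradient Flow

Set $\tau=1/(16M^2)$, so that $1/\tau$ is an integer. The definitions give $T\ge10^{24}$ and

$$\Lambda,\ D,\ 1/\delta,\ 1600L^2\le T^{1/4},\qquad M^2\le1/\tau\le T^{5/4}. \tag{5}$$

**Lemma A.1** (Derivatives). *We have $|\Phi|\le L$, $\|\partial_A\Phi\|\le L$ and $\|\partial_A^2\Phi\|\le2L$. Also $\Phi(X;0)=s$ and $\partial_A\Phi(X;0)[A]=\Sigma As$. Consequently,*

$$|\nabla H(z)-\nabla H(0)|\le L|z|,\qquad \|\nabla^2H(z)\|\le L+2L|w|,\qquad \|\nabla^2H(z)-\nabla^2H(0)\|\le3L|z| .$$

*Proof.* Let $u,A_1,A_2$ have unit norm. For query $l$, draw a token $x$ according to the attention weights. The variables $u^\top x$, $x^\top A_1x_l$ and $x^\top A_2x_l$ are bounded by one.

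The derivative of the mean of $u^\top x$ along $A_1$ is the covariance of the first two variables, which is at most one in absolute value. The second derivative along $A_1,A_2$ is the joint central moment of all three, which is at most two. Summing over $l$ gives the claims about $\Phi$.

The claims about $H$ follow from $H=w^\top\Phi$. Its Hessian has a zero $ww$ block, off-diagonal block $\partial_A\Phi$, and $AA$ block $w^\top\partial_A^2\Phi$. □

Let $Z=Z(X;\theta)$ be the $N\times D$ matrix with rows $Z_h=\nabla H(X;\theta_h)-\nabla H(X;0)$. The Hessian of $f_\theta$ is block diagonal, so

$$\|\nabla^2f_\theta\|\le M\quad\text{and}\quad|Z|\le M\qquad\text{whenever }|\theta|\le4\sqrt T. \tag{6}$$

Let $\Pi$ be the orthogonal projection that subtracts the mean row from an $N\times D$ matrix.

**Lemma A.2** (Two trajectories). *Let $\theta,\theta'$ be gradient flows starting in the ball of radius $3\sqrt T$. Put $\Delta=\theta'-\theta$ and $\rho=r_{\theta'}-r_\theta$. On $[0,\tau]$ both flows stay in the ball of radius $4\sqrt T$, and*

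$$|\Delta(t)|\le2|\Delta(0)|,\qquad \int_0^\tau\mathbb E\rho^2\,dt\le|\Delta(0)|^2,\qquad |\Pi\Delta(t)-\Pi\Delta(0)|\le\tfrac12|\Delta(0)| .$$

*Proof.* Since $xg(x)\le1/2$, we have $\frac d{dt}|\mathbf w|^2\le1$. Also $|\dot A_h|\le L|w_h|$. Hence $\frac d{dt}|\theta|^2\le1+L|\theta|^2$, which gives the first claim.

By (6), both $\langle\nabla f_\theta,\Delta\rangle$ and $\langle\nabla f_{\theta'},\Delta\rangle$ are within $M|\Delta|^2/2$ of $f_{\theta'}-f_\theta$. The map $f\mapsto yg(yf)$ is decreasing and $\frac14$-Lipschitz, so $\rho\,(f_{\theta'}-f_\theta)\le-4\rho^2$. Therefore

$$\frac d{dt}|\Delta|^2\le-8\,\mathbb E\rho^2+2M|\Delta|^2 ,$$

which gives the first two inequalities. For the third, write

$$\dot\Delta_h=\big[\nabla V_{\theta'}(\theta'_h)-\nabla V_{\theta'}(\theta_h)\big]+\mathbb E[\rho\,\nabla H(X;0)]+\mathbb E[\rho Z_h]. \tag{7}$$

The middle term does not depend on $h$, so $\Pi$ removes it. The other two terms integrate to at most $(2M\tau+M\sqrt\tau)|\Delta(0)|\le\frac12|\Delta(0)|$. □

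## B Step 1: Proof of Lemma 5.1

We have $\ddot\theta=-\nabla^2\mathcal L\,\dot\theta$, where

$$\nabla^2\mathcal L=\mathbb E[\ell''\,\nabla f\otimes\nabla f]-\mathbb E[r\,\nabla^2f]. \tag{8}$$

Since $\dot r=-\ell''\dot f$ and $\ell''\le1/4$, the bound (6) gives

$$\frac d{dt}|\dot\theta|^2\le-8\,\mathbb E\dot r^2+2M|\dot\theta|^2 . \tag{9}$$

By (3), some $t_0\le1$ has $|\dot\theta(t_0)|\le1$. Integrating (9) from $t_0$ gives $\int_1^T\mathbb E\dot r^2\,dt\le M$.

Now $\|\dot S\|\le L\,\mathbb E|\dot r|$, so by Cauchy–Schwarz the total variation of $S$ on $[1,T]$ is at most $L\sqrt{MT}$. Every window after the first that is not quiet uses more than $\delta$ of this variation. □

## C Step 2: Proof of Lemma 5.2

**Splitting.** Put $\gamma=\alpha/(8D)=900\delta$. Since $S_0$ has $D$ eigenvalues, some $\beta\in[\alpha/4,3\alpha/4]$ is at distance at least $\gamma$ from all of them. Split each row of a parameter matrix into a *slow* part, with eigenvalues below $\beta$, and a *fast* part, with eigenvalues above $\beta$. We mark these parts by superscripts $-$ and $+$. The slow parts form a space of dimension at most $N(D-1)$.

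Identify each point of $\mathcal T(S_0)$ with its trajectory on $[0,\Lambda]$. Call head $h$ *large* if $\sup_t|\theta_h(t)|>\delta/(3L)$. A trajectory has at most $36L^2T/\delta^2$ large heads. Partition $\mathcal T(S_0)$ into at most

$$2^N(300\sqrt T/\zeta)^{N(D-1)} \tag{10}$$

classes such that, within each class, the set of large heads is the same and the slow parts at time zero differ by at most $\zeta/32$.

Let $j_0=\Lambda/\tau$. For a path $\Delta$, write $\Delta_j=\Delta(j\tau)$ and

$$\|\Delta\|_\beta=\max_{0\le j\le j_0}e^{-\beta j\tau}|\Delta_j| .$$

**The directions of interaction.** Fix a class and a base trajectory $\theta$ in it. Along $\theta$, define the $N\times N$ matrix

$$\Gamma=\int_0^\Lambda\mathbb E[ZZ^\top]\,dt,\qquad \operatorname{tr}\Gamma\le\Lambda M^2 .$$

Put $\nu=\delta\tau/\sqrt D$. Let $\mathcal W\subset\mathbb R^N$ be spanned by the all-ones vector, the coordinate vectors of the large heads, and the eigenvectors of $\Gamma$ with eigenvalue above $\nu^2$. By (5),

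$$\dim\mathcal W\le1+\frac{36L^2T}{\delta^2}+\frac{\Lambda M^2}{\nu^2}\le3T^{19/4}.$$

Consider sequences of $j_0+1$ matrices of size $N\times D$ with columns in $\mathcal W$. They form a space of dimension at most $n_0:=6T^{13/2}$, and $n_0\le N/10$.

**The other directions are determined.** Let $\theta'$ be in the same class and put $\Delta=\theta'-\theta$. Let $P$ project columns onto $\mathcal W^\perp$, and set $\xi=P\Delta$.

For a head that is not large, Lemma A.1 shows that the bracket in (7) is within $3\delta|\Delta_h|$ of $S_0\Delta_h$. The projection $P$ removes the rows of the large heads and the middle term of (7). Thus

$$\dot\xi=\xi S_0+e(t)+P\,\mathbb E[\rho Z],\qquad |e(t)|\le3\delta|\Delta(t)| .$$

To bound the last term, let $Y$ be an $N\times D$ matrix of unit norm with columns in $\mathcal W^\perp$. For $0\le t\le\tau$ we have $\|e^{tS_0}\|\le2$, so $|\langle Y,Ze^{tS_0}\rangle|\le2\sqrt D\,|Y^\top Z|$. Moreover,

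$$\int_0^\Lambda\mathbb E|Y^\top Z|^2\,dt=\operatorname{tr}(Y^\top\Gamma Y)\le\nu^2 .$$

Duhamel's formula, Cauchy–Schwarz and Lemma A.2 now give

$$\xi_{j+1}=\xi_je^{\tau S_0}+\eta_j,\qquad |\eta_j|\le(12\delta\tau+2\sqrt D\,\nu)|\Delta_j|=14\delta\tau|\Delta_j| .$$

Solve this recursion forward for the slow part and backward for the fast part:

$$\xi_j^-=\xi_0^-e^{j\tau S_0}+\sum_{i<j}\eta_i^-e^{(j-1-i)\tau S_0},\qquad \xi_j^+=\xi_{j_0}^+e^{-(j_0-j)\tau S_0}-\sum_{j\le i<j_0}\eta_i^+e^{-(i+1-j)\tau S_0}.$$

Since $\sum_{i\ge0}e^{-\gamma\tau i}\le2/(\gamma\tau)$, each of the two sums has norm at most $(28\delta/\gamma)\,e^{\beta j\tau}\|\Delta\|_\beta$. Also $|\xi_0^-|\le\zeta/32$, and $e^{-\beta\Lambda}|\xi_{j_0}|\le4\sqrt Te^{-\alpha\Lambda/4}=\zeta/32$. Hence

$$\|P\Delta\|_\beta\le\frac{\zeta}{16}+\frac{\|\Delta\|_\beta}{16}. \tag{11}$$

**Halving the radius.** Let $a\ge\zeta$, and consider the members $\theta'$ of the class with $\|\theta'-\theta\|_\beta\le a$. By (11), each has $\|P\Delta\|_\beta\le a/8$.

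The remaining parts $\Delta-P\Delta$ lie in a ball of radius $a$ in a space of dimension at most $n_0$. Cover this ball by $17^{n_0}$ balls of radius $a/8$. Two trajectories assigned to the same small ball are within $a/4+a/4=a/2$ of each other. So within the class, a ball of radius $a$ centered at a member is covered by $17^{n_0}$ balls of radius $a/2$ centered at members.

The whole class lies in one ball of radius $4\sqrt T$. Repeat the halving, constructing $\mathcal W$ afresh at each center, until the radius is below $\zeta$. This covers the class by at most $(8\sqrt T/\zeta)^{5n_0}$ balls.

Finally, multiply by (10) and use $5n_0\le N/2$. Since $|\Delta(0)|\le\|\Delta\|_\beta$, this gives the required cover of the starting points. □

## D Step 3: Proof of Lemma 5.3

**One step with a prescribed mean.** Let $\varphi_t$ be the flow map. For $\mu\in\ker\Pi$, define

$$\Psi_\mu(x)=\Pi\varphi_\tau(\mu+x)\qquad\text{on }\{x\in\operatorname{im}\Pi:\ |\mu+x|<3\sqrt T\}.$$

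By Lemma A.2, $\Psi_\mu-\mathrm{id}$ is $\frac12$-Lipschitz, so $\Psi_\mu$ is injective.

Let $Y(t)$ be the derivative of $\varphi_t$, restricted to $\operatorname{im}\Pi$. For $t\le\tau$, the same lemma gives $\|Y\|\le2$ and $\|(\Pi Y)^{-1}\|\le2$.

Let $\mathbf S$ apply $S_\theta$ to every row. It commutes with $\Pi$ and has trace zero on $\operatorname{im}\Pi$. By (8) and the identity $\Pi\nabla f=\Pi Z$,

$$\frac d{dt}\Pi Y=\mathbf S\,\Pi Y+\mathbf EY,\qquad \mathbf E=\Pi\operatorname{diag}_h\big(\nabla^2V_\theta(\theta_h)-S_\theta\big)-\mathbb E[\ell''\,\Pi Z\otimes\nabla f].$$

By Lemma A.1 and (6), the nuclear norm of $\mathbf E$ is at most

$$3LD\sum_h|\theta_h|+\tfrac14M(L\sqrt N+M)\le DM^2\sqrt N .$$

Jacobi's formula therefore gives $\frac d{dt}\log\det\Pi Y\ge-4DM^2\sqrt N$.

Put $k_0=T/\tau$. Wherever it is defined, a composition of at most $k_0$ maps $\Psi_\mu$ is injective. By (5) and $N\ge T^7$, its Jacobian determinant is at least

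$$\exp(-4DM^2T\sqrt N)\ge e^{-N}.$$

**Enumerating the means.** Write $t=k\tau$ and put $\zeta'=2^{-k_0-1}\zeta$. The space $\ker\Pi$ has dimension $D$. Its ball of radius $2\sqrt T$ has a $\zeta'$-net with at most $(2^{k_0+4}\sqrt T/\zeta)^D$ points.

On $\Omega_0$, choose for each $j<k$ a net point $\mu_j$ within $\zeta'$ of $(I-\Pi)\theta(j\tau)$. Define

$$x_0=\Pi\theta(0),\qquad x_{j+1}=\Psi_{\mu_j}(x_j).$$

By Lemma A.2, the errors $e_j=|x_j-\Pi\theta(j\tau)|$ satisfy $e_{j+1}\le2(e_j+\zeta')$. Hence $e_j+\zeta'\le\zeta\le1$, and every step is defined. If $\theta(t)\in\mathsf B$, then $x_k$ lies in a fixed ball of radius $2\zeta$.

Fix the sequence $(\mu_j)$. The set of $x_0$ that lead into this ball has volume at most $e^N(4\zeta)^{(N-1)D}$. The Gaussian vector $x_0$ has density at most $\sigma^{-(N-1)D}$. A union bound over the sequences bounds the probability in the lemma by

$$e^N(4\zeta/\sigma)^{(N-1)D}\,(2^{k_0+4}\sqrt T/\zeta)^{k_0D}.$$

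By (5), $(k_0+1)D\le N/4$ and $k_0D\log(2^{k_0+4}\sqrt T)\le N$. The bound is thus at most $e^{2N}(4/\sigma)^{ND}\zeta^{ND-N/4}$. Since $D\ge2$ and $4e<12$, the lemma follows. □

## E The Margin

### E.1 Proof of Theorem 4.2

The function $\log(8/p)\,q$ lies in $\mathcal Q_B$ and has loss at most $p/8$. Theorem 4.1 gives $\mathcal L(\theta(T))\le p/4<p\,\ell(1)$.

For $t\ge T$, define $\mu(t)\ge1$ by $p\,\ell(\mu)=\mathcal L(\theta(t))$. Every sample has $yf\ge\mu$, so $\mathrm{mar}(\theta)\ge\mu/|\mathbf w|$. By (3), this ratio is at least $1/(2\sqrt T)$ at time $T$.

We show that the ratio does not decrease, following the argument of Lyu & Li (2020). The function $g/\ell=(1-e^{-\ell})/\ell$ is increasing. Hence

$$\psi:=\langle\mathbf w,\dot{\mathbf w}\rangle=\mathbb E[g(yf)\,yf]\ge\mu\,\frac{g(\mu)}{\ell(\mu)}\,\mathcal L=p\,\mu\,g(\mu).$$

Also $p\,g(\mu)\dot\mu=-\dot{\mathcal L}\ge\psi^2/|\mathbf w|^2$. It follows that

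$$\frac{\dot\mu}{\mu}\ge\frac{\psi}{|\mathbf w|^2}=\frac d{dt}\log|\mathbf w| .$$

If the loss did not tend to zero, $\mu$ would be bounded and $\psi$ would be bounded away from zero. Since $|\mathbf w|\le1+\sqrt t$, we would get $-\dot{\mathcal L}\ge c/t$ for some $c>0$. This is impossible.

Finally, suppose that no linear function of $s$ separates the support. By Gordan's theorem, some distribution on the support has $\mathbb E[ys]=0$. The margin of any feature map $F$ is at most $|\mathbb E[yF]|$ under this distribution. By Lemma A.1, both $\mathcal F_\theta$ and $\nabla f_\theta$ are within $L|\theta|$ of a linear function of $s$. On $\Omega_0$, both initial margins are therefore at most $2L\sigma\sqrt{ND}$. □

### E.2 Proof of Theorem 4.3

By Lemma A.1, $|\Phi(X;A)-s-\Sigma As|\le L|A|^2$. The hypothesis therefore gives

$$|\mathbb E[y\mathcal F_\theta]|\le L|\theta|^2,\qquad |\mathbb E[yf_\theta]|\le L|\theta|^3 .$$

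We also have

$$0\le\mathcal L(f)-\log2+\tfrac12\mathbb E[yf]\le\tfrac18\mathbb Ef^2 .$$

On $\Omega_0$, we have $|f_{\theta(0)}|\le\chi^{3/2}$ and $|\theta(0)|\le\chi/2$. As long as $|\theta|\le\chi$, the loss has thus fallen by less than $2L\chi^3$. By Cauchy–Schwarz, $|\theta(t)-\theta(0)|^2<2L\chi^3t$ for such $t>0$.

It follows that $|\theta(t)|$ cannot reach $\chi$ by time $1/(8L\chi)$. The two displays above then give both conclusions. □

## F Two Heads: Proof of Theorem 6.1

In this appendix, $O(\cdot)$ hides factors polynomial in $d$ and $L$. We redefine

$$\alpha=\frac{\epsilon}{12Ld^{3/2}B},\qquad \Lambda=\Big\lceil\frac{5d\log(2/\omega)}{\alpha}\Big\rceil,\qquad \delta=\frac{\alpha}{8\Lambda}.$$

Let $T$ be a multiple of $\Lambda$ that is a sufficiently large polynomial in $d$, $L$, $\Lambda$ and $1/\delta$. The assumption on $\kappa$ makes it larger than the fixed powers of $T$ needed below. We use the rescaled time $\bar t=\kappa t\in[0,T]$.

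**Size of the weights.** Let $U_\pm=[W_{K\pm},W_{Q\pm}]$. The singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). So with the stated probability, the singular values of $U_\pm(0)$ lie in $[\omega/2,2\omega]$.

Initially $|f|\le16Ld\kappa\omega^2\le1/4$, and the loss is at most one. Until $\bar t=T$, the parameters therefore move by at most $\sqrt{T/\kappa}$. The entries of $w_\pm$ stay positive, so both ReLUs stay active and $f=H_+-H_-$. Moreover $\|U_\pm\|\le1$ and $|A_\pm|=O(T/\kappa)$.

**The gradient turns slowly.** Let $G=\mathbb E[r\,\Sigma vs^\top]$. By (4), each $q$ in the theorem equals $v^\top\Sigma Js$ for some $J$ with $|J|\le2LdB$. Thus

$$\mathbb E[rq]=\langle G,J\rangle\le2Ld^{3/2}B\,\|G\| .$$

The Hessian of $f$ in all trained parameters has norm $O(\kappa)$, so (9) holds with $M=O(\kappa)$. Integrate it from a time $t_0\le1/\kappa$ at which the squared speed is at most $\kappa$. This gives $\int_{1/\kappa}^{T/\kappa}\mathbb E\dot r^2\,dt=O(\kappa)$. Hence the total variation of $G$ over $\bar t\in[1,T]$ is $O(\sqrt T)$.

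**A quiet window has a small gradient.** We have

$$\frac{dU_+}{d\bar t}=U_+\mathcal G,\qquad \mathcal G=\begin{bmatrix}0&G_+\\G_+^\top&0\end{bmatrix},\qquad G_+=\kappa^{-1}\mathbb E[r\,\nabla_AH_+]=G+O(T/\kappa).$$

Since $\operatorname{tr}\mathcal G=0$, the determinant of $U_+^\top U_+$ is constant. Together with $\|U_+\|\le1$, this keeps the least singular value of $U_+$ at least $(\omega/2)^{2d}$. So on any subinterval, a solution of $dz/d\bar t=\mathcal Gz$ grows by a factor of at most $(2/\omega)^{2d}$.

Suppose $G$ varies by at most $\delta$ on a window of length $\Lambda$ and starts with $\|G\|\ge\alpha$. Then $\mathcal G=\mathcal G_0+E$ on this window, where $\|E\|\le2\delta$ and $\mathcal G_0$ is a constant symmetric matrix with top eigenvalue at least $\alpha$.

Start $z$ at a top eigenvector of $\mathcal G_0$. Put $\hat z=z/|z|$, $\lambda=\hat z^\top\mathcal G_0\hat z$ and $u=(\mathcal G_0-\lambda I)\hat z$. Then

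$$\frac{d\lambda}{d\bar t}=2|u|^2+2u^\top E\hat z\ge-2\delta^2 .$$

Thus $\lambda\ge3\alpha/4$ throughout the window, and $\log|z|$ grows at a rate of at least $\alpha/2$. This is a contradiction, because $e^{\alpha\Lambda/2}>(2/\omega)^{2d}$. Counting the windows on which $G$ varies by more than $\delta$, we obtain

$$\int_0^T\|G\|\,d\bar t\le2\alpha T+O(\Lambda\sqrt T/\delta)\le3\alpha T .$$

**Conclusion.** By Lemma A.1 and the bounds on the weights,

$$\frac14\frac d{dt}\big(|U_+|^2+|U_-|^2\big)=\mathbb E\Big[r\sum_\pm\pm\, w_\pm^\top\partial_A\Phi(X;A_\pm)[A_\pm]\Big]=\mathbb E[rf]+O\big(\sqrt{T/\kappa}+T^2/\kappa\big).$$

Since $\frac\kappa4\big(|U_+(0)|^2+|U_-(0)|^2\big)\le1$, this gives $\int_0^T\mathbb E[rf]\,d\bar t\ge-1-\epsilon T/4$. As in Section 5.4, the loss at time $t=T/\kappa\le1$ exceeds $\mathcal L(q)$ by at most

$$\frac1T\int_0^T\mathbb E[r(q-f)]\,d\bar t\le6Ld^{3/2}B\alpha+\frac1T+\frac\epsilon4\le\epsilon. \qquad\square$$
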